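# Linear Mini-Max Estimators for General Loss Functions: A Universal Bound, Its Converse, and the Sharp Constant for Power Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear functional is to be estimated over a convex set from an observation in Gaussian white noise. We compare the minimax risk of affine estimators with the minimax risk of all estimators. If the loss $w$ is a *log-concave function of the squared error*, the ratio of the two risks is at most 16, whatever the loss, the set and the functional. For every other symmetric monotone loss with $w(0+)=0$, the worst ratio for $w^k$ grows at least exponentially in $k$. For the losses $|x|^p$, $p\ge2$, the best bound that is uniform in $p$ is $4\cdot3^{-3/4}=1.7547\ldots$. For each fixed problem the ratio tends to 1 as $p\to\infty$, which gives the exact asymptotics of the non-linear minimax risk.

## 1 Introduction

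Let $\Theta$ be a non-empty convex subset of a real vector space, $K$ a linear map from this space into $L_2[0,1]$, and $L$ a linear functional. No compactness or continuity is assumed. The value $L(\theta)$, $\theta\in\Theta$, is to be estimated from

$$dY(t)=(K\theta)(t)\,dt+dW(t),\qquad 0\le t\le1, \tag{1.1}$$

with $W$ a standard Wiener process. The noise level can be absorbed into $K$.

By a *loss* we mean an even function $w:\mathbb R\to[0,\infty)$, not identically zero, which is non-decreasing and left-continuous on $(0,\infty)$ and satisfies $w(0)=w(0+)=0$. Put

$$R_N=\inf_T\sup_{\theta\in\Theta}E_\theta\,w\big(T-L(\theta)\big),$$

where $T$ runs over all estimators. Let $R_A$ be the same infimum over the affine estimators $d+\langle m,Y\rangle$, where $\langle m,Y\rangle=\int_0^1m\,dY$. We denote by $\mu(w)\le\infty$ the smallest constant such that

$$R_A\le\mu(w)\,R_N\qquad\text{for all problems }(\Theta,K,L). \tag{1.2}$$

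Ibragimov and Hasminski [8] proved such an inequality for *quadratic* loss and symmetric sets. Their constant is at most 1.25 [6]. Donoho and Liu [5] and Donoho [4] extended the theory to general convex sets, and [4] also covers absolute error and the length of confidence intervals. Helmes and Srinivasan [7] found the linear minimax estimator for *quartic* loss. They bounded its efficiency from below by a positive constant $\kappa$, which they did not evaluate. Each of these results concerns one criterion. They leave open which property of the loss makes linear estimators nearly minimax, and whether the constant deteriorates as large errors are penalized more heavily.

Other losses have been treated at the level of rates, with constants depending on the loss; cf. [3], [5]. Juditsky and Nemirovski [9] and Polyanskiy and Wu [12] obtain absolute constants, also in non-Gaussian models, for quadratic risk or for the size of the error at a given confidence level. However, a factor $C$ in the size of the error is a factor $C^p$ in the $p$-th power risk. Results on large-deviation efficiency [10], [13] determine the logarithm of the risk to first order.

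We show that the relevant class of losses is

$$\mathcal W=\{w:\ y\mapsto w(\sqrt y)\text{ is log-concave on }(0,\infty)\}.$$

It contains all powers, the zero-one losses, Huber's loss, and exponential losses up to Gaussian growth. We prove that $\mu(w)\le16$ on all of $\mathcal W$. If $w\notin\mathcal W$, then $\mu(w^k)$ grows at least exponentially in $k$. Thus $\mathcal W$ is the largest class of losses that is closed under taking powers and on which (1.2) holds with a single constant.

For power losses we find the best constant:

$$\sup_{p\ge2}\mu(|x|^p)=\lim_{p\to\infty}\mu(|x|^p)=4\cdot3^{-3/4}. \tag{1.3}$$

Linear minimax estimators can in general be improved upon [14]. We show that in every fixed problem the relative improvement in risk vanishes as $p\to\infty$.

Section 2 collects the basic upper and lower bounds. The universal bound is proved in Section 3 and its converse in Section 4. Section 5 treats power losses, and Section 6 contains examples.

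## 2 Preliminaries and Notations

Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. We write $w_+(x)=w(\max(x,0))$. This function is non-decreasing and lower semicontinuous, and $w(x)=w_+(x)+w_+(-x)$.

We use the modulus of continuity of [4], [5] in the normalization

$$\Omega(a)=\sup\{L(\delta):\ \delta\in\tfrac12(\Theta-\Theta),\ \|K\delta\|\le a\},\qquad a\ge0.$$

It is non-negative, non-decreasing and concave. On $(0,\infty)$ it is identically zero, identically infinite, or positive and finite. In the last case we call the problem *non-degenerate*.

For a non-degenerate problem let $\partial\Omega$ be the superdifferential, and put

$$\Gamma=\{(a,s):\ a>0,\ s\in\partial\Omega(a)\},\qquad b=b(a,s)=\Omega(a)-sa.$$

The set $\Gamma$ is the graph of a monotone function with its jumps filled in, so it is connected. On $\Gamma$ we have $s\ge0$ and $b\ge0$. As $a\to\infty$, $s$ decreases to a limit $s_\infty$ and $b$ increases to a limit $b_\infty\le\infty$.

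The first lemma is essentially known [4], [11]. We prove it since we make no topological assumptions.

**Lemma 2.1** *For every loss and every $(a,s)\in\Gamma$,*

$$R_A\le E\,w(b+sZ).$$

*The same holds for $(b,s)=(b_\infty,s_\infty)$ if $b_\infty<\infty$.*

**Proof:** In both cases $\Omega(t)\le b+st$ for all $t\ge0$. Hence the convex set

$$\{(K\delta,\ L(\delta)-b):\ \delta\in\tfrac12(\Theta-\Theta)\}$$

does not meet the open convex cone $\{(x,t):t>s\|x\|\}$. Separating the two gives $m\in L_2$ with $\|m\|\le s$ and $L(\delta)-\langle m,K\delta\rangle\le b$ for all such $\delta$. It follows that $\Omega(t)\le b+\|m\|t$. Taking $t=a$, or letting $t\to\infty$ in the second case, we get $\|m\|=s$.

The function $L(\theta)-\langle m,K\theta\rangle$ oscillates by at most $2b$ on $\Theta$. For a suitable $d$, the estimator $d+\langle m,Y\rangle$ therefore has variance $s^2$ and absolute bias at most $b$. Finally, $Ew(\beta+sZ)$ is non-decreasing in $|\beta|$. $\diamond$

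If $\Theta$ is symmetric one can take $d=0$, so this estimator is then linear.

For lower bounds we use the two-point Bayes risk

$$B(a,\tau)=\frac12\int_{\mathbb R}\inf_{d\in\mathbb R}\big[w_+(\tau+d)\varphi(a+y)+w_+(\tau-d)\varphi(a-y)\big]\,dy. \tag{2.1}$$

The case $k=1$ of the next lemma is Le Cam's two-point bound. Priors on equally spaced points were used for zero-one loss in [15].

**Lemma 2.2** *Let $k\ge1$ be an integer, $a>0$ and $0<\tau<\Omega(ka)/k$. Then*

$$R_N\ge\frac{2k}{k+1}\,B(a,\tau).$$

**Proof:** There are equally spaced points $\theta_0,\dots,\theta_k$ on a segment in $\Theta$ with $L(\theta_j-\theta_{j-1})=2\tau$ and $\|K(\theta_j-\theta_{j-1})\|=2a'\le2a$. By sufficiency, the experiment formed by two neighbours is equivalent to observing $\mathcal N(\mp a',1)$. This observation can be simulated from one with law $\mathcal N(\mp a,1)$.

For two neighbours, an estimator $T$ may thus be regarded as a randomized function of the latter observation. Taking $d=T-\frac12L(\theta_{j-1}+\theta_j)$ in (2.1), we obtain

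$$E_{\theta_{j-1}}w_+\big(T-L(\theta_{j-1})\big)+E_{\theta_j}w_+\big(L(\theta_j)-T\big)\ge2B(a,\tau).$$

The sum of the left-hand sides over $j=1,\dots,k$ is at most the sum of the $k+1$ risks. $\diamond$

## 3 The Universal Bound

In this section we prove the following theorem. It also shows that the two-point bound is sharp up to an absolute constant for every loss in $\mathcal W$.

**Theorem 3.1** *Let $w\in\mathcal W$, and put $B^*=\sup\{B(a,\tau):a>0,\ 0<\tau<\Omega(a)\}$, with $\sup\emptyset=0$. Then*

$$B^*\le R_N\le R_A\le16\,B^*.$$

*In particular, $\mu(w)\le16$.*

The risk of an affine estimator is the integral of the loss against a Gaussian density. The two-point risk dominates the overlap of this integrand with its mirror image. The next lemma compares the two quantities.

**Lemma 3.2** *Let $f\ge0$ vanish on $(-\infty,0]$, and let $y\mapsto f(\sqrt y)$ be log-concave on $(0,\infty)$. Then, for every $x_0>0$,*

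$$\min\Big\{\int_0^{x_0}f,\ \int_{x_0}^\infty f\Big\}\le4\int_0^\infty\min\{f(x_0-y),f(x_0+y)\}\,dy. \tag{3.1}$$

**Proof:** By truncation and monotone convergence we may assume that $f$ has bounded support. Put

$$A(x)=\int_0^xf,\qquad D(x)=\int_x^\infty f,\qquad f(x)=e^{H(x^2)},$$

with $H$ concave. We may assume that the left-hand side of (3.1) is positive. Then $x_0$ lies in the interior $I$ of the support of $f$. After rescaling both axes we have $f(x_0)=1$ and $\min\{A(x_0),D(x_0)\}=1$.

We claim that

$$D/f\quad\text{and}\quad f/A^2\quad\text{are non-increasing on }I. \tag{3.2}$$

The first assertion is the increasing failure rate property, familiar for log-concave densities [1]. It follows from the concavity of $H$ and the formula

$$\frac{D(x)}{f(x)}=\int_0^\infty e^{H(x^2+t)-H(x^2)}\,\frac{dt}{2\sqrt{x^2+t}}.$$

For the second, let $x\in I$ be a point at which $\lambda=H'(x^2)$ exists. If $\lambda>0$, then

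$$A(x)\le f(x)\int_0^xe^{-\lambda(x^2-t^2)}dt\le f(x)\int_0^xe^{-\lambda x(x-t)}dt\le\frac{f(x)}{\lambda x}.$$

Hence $(\log f)'=2\lambda x\le2f/A=(\log A^2)'$. This inequality is trivial if $\lambda\le0$. As $\log f$ is locally Lipschitz on $I$, (3.2) follows.

Now put $P(y)=\int_{x_0}^{x_0+y}f$ and $Q(y)=\int_{x_0-y}^{x_0}f$. By (3.2) and the normalization, whenever the argument of $f$ lies in $I$,

$$1-P(y)\le f(x_0+y)\le(1+P(y))^2,\qquad (1-Q(y))_+^2\le f(x_0-y)\le1+Q(y).$$

The upper bounds also hold almost everywhere outside $I$. Integrating them gives $P(y)\le y/(1-y)$ and $Q(y)\le e^y-1$ for $0\le y<1$.

For $y<\frac12$ we therefore have $P(y)<1$ and $Q(y)<1$, so that $x_0\pm y\in I$. The lower bounds now yield

$$f(x_0+y)\ge\frac{1-2y}{1-y}\ge1-2y,\qquad f(x_0-y)\ge(2-e^y)^2\ge1-2y.$$

In the last inequality the difference of the two sides vanishes at 0 and has derivative $2(e^y-1)^2$. Since $\int_0^{1/2}(1-2y)\,dy=\frac14$, the lemma is proved. $\diamond$

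**Proof of Theorem 3.1:** By Lemma 2.2, only $R_A\le16B^*$ has to be shown, and we may assume $B^*<\infty$.

If $\Omega\equiv0$, then $L$ is constant on $\Theta$ and $R_A=0$. If $\Omega\equiv\infty$ on $(0,\infty)$, we use the bound $B(a,\tau)\ge w(\tau)\Phi(-a)$, which is immediate from (2.1). It gives $R_A\le w(\infty)\le2B^*$.

So let the problem be non-degenerate. For $(a,s)\in\Gamma$ define

$$v(z)=w_+(b+sz)\varphi(z),\qquad F_-=\int_{-\infty}^av,\qquad F_+=\int_a^\infty v.$$

By Lemma 2.1, and since $b\ge0$,

$$R_A\le Ew_+(b+sZ)+Ew_+(-b+sZ)\le2(F_-+F_+). \tag{3.3}$$

*Step 1.* We show that

$$\min(F_-,F_+)\le4B^*\qquad\text{at every point of }\Gamma. \tag{3.4}$$

In (2.1) every $d$ satisfies $d\ge sy$ or $d\le sy$. Therefore

$$B(a,\tau)\ge\int_0^\infty\min\{w_+(\tau+sy)\varphi(a+y),\ w_+(\tau-sy)\varphi(a-y)\}\,dy.$$

Let $\tau\uparrow\Omega(a)=b+sa$. By left-continuity and monotone convergence,

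$$B^*\ge\int_0^\infty\min\{v(a+y),v(a-y)\}\,dy.$$

If $s=0$, the right-hand side equals $F_+$. If $s>0$, put $\beta=b/s\ge0$ and $f(x)=v(x-\beta)=w_+(sx)\varphi(x-\beta)$. The function

$$\log f(\sqrt y)=\log w(s\sqrt y)-\tfrac12y+\beta\sqrt y+\text{const}$$

is concave. Lemma 3.2 with $x_0=a+\beta$ gives (3.4).

*Step 2.* By Fatou's lemma the sets $\Gamma_\pm=\{(a,s)\in\Gamma:F_\pm\le4B^*\}$ are closed in $\Gamma$. By (3.4) they cover $\Gamma$. If they have a common point, (3.3) gives $R_A\le16B^*$. Otherwise, since $\Gamma$ is connected, one of them is all of $\Gamma$.

Suppose $\Gamma_+=\Gamma$. As $w_+(b+sz)$ is non-decreasing in $z$, we have $F_+\ge\Phi(-a)(F_-+F_+)$. Hence $R_A\le8B^*/\Phi(-a)$, and we let $a\to0$.

Suppose $\Gamma_-=\Gamma$, and let $a\to\infty$. If $b_\infty<\infty$, Fatou's lemma gives $Ew_+(b_\infty+s_\infty Z)\le4B^*$, so $R_A\le8B^*$ by Lemma 2.1. If $b_\infty=\infty$, the inequality $F_-\ge w(b)(\Phi(a)-\frac12)$ gives $R_A\le w(\infty)\le8B^*$. $\diamond$

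## 4 The Converse

If $w\in\mathcal W$, then $w^k\in\mathcal W$, and so $\mu(w^k)\le16$ for all $k>0$. Outside $\mathcal W$ the ratio becomes exponentially large, already for a bounded normal mean.

**Theorem 4.1** *Let $w$ be a loss that does not belong to $\mathcal W$. Then there is an $\eta>0$ such that $\mu(w^k)\ge e^{\eta k}$ for all large $k$. This remains true if only intervals $\Theta\subset\mathbb R$ are admitted in (1.2).*

Let $\bar w(x)=w(x+)$ for $x\ge0$. Since $w(x)=\lim_{\lambda\uparrow1}\bar w(\lambda x)$, the function $\log\bar w(\sqrt y)$ is not concave either. Choose $0<y'<y_0<y''$ such that its value at $y_0$ lies strictly below the chord over $[y',y'']$. Put

$$\bar x=2\sqrt{y''},\qquad h(x)=\log\bar w(\min(x,\bar x)),\quad x\ge0.$$

The function $h$ is non-decreasing and upper semicontinuous, and $h(0)=-\infty$.

**Lemma 4.2** *There are $r\in\mathbb R$, $s>0$ and $0<b<\tau<\bar x/2$ such that*

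$$h(x)\le r+\frac{(x-b)^2}{2s^2}\qquad\text{for all }x\ge0, \tag{4.1}$$

*and such that the set $S$ of points of equality has the following properties:*

(i) *$S\subset(b,\infty)$;*

(ii) *$S$ contains points on both sides of $\tau$;*

(iii) *there is no $t$ for which both $\tau+t$ and $\tau-t$ belong to $S$.*

**Proof:** Consider the least concave majorant of $h(\sqrt y)$ on $[0,\bar x^2]$. At $y_0$ it is strictly larger than $h(\sqrt{y_0})$. Let $r_0+\lambda y$ be a supporting line at $y_0$. This line touches $h(\sqrt y)$ on both sides of $y_0$. Otherwise, by upper semicontinuity, a slightly tilted line would be a majorant with a smaller value at $y_0$.

Let $x_1^2<y_0<x_2^2$ be the nearest points of contact. We have $x_1>0$ since $h(0)=-\infty$. We have $\lambda>0$ since $r_0+\lambda x_1^2=h(x_1)\le h(\sqrt{y_0})<r_0+\lambda y_0$. Thus

$$\Delta(x)=r_0+\lambda x^2-h(x)$$

is non-negative and lower semicontinuous on $[0,\infty)$. It vanishes at $x_1$ and $x_2$ and is positive between them.

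Fix $\tau$ with $x_1<\tau<\min\{\sqrt{y_0},(x_1+x_2)/2\}$. Put $I_1=[x_1,x_1+\delta]$ and $I_2=[x_2-\delta,x_2]$. Choose $\delta>0$ so small that $\tau$ lies between $I_1$ and $I_2$ and is not the midpoint of two points of $I_1\cup I_2$. Then choose $\varepsilon>0$ with

$$\varepsilon(x_2-x_1)^2<\min_{[x_1+\delta,\,x_2-\delta]}\Delta,\qquad\frac{\varepsilon x_2}{\lambda+\varepsilon}<x_1.$$

For $t\in[x_1,x_2]$ let $\Delta_t(x)=\Delta(x)+\varepsilon(x-t)^2$. Comparison with the values at $x_1$ and $x_2$ shows that all minimizers of $\Delta_t$ on $[0,\infty)$ lie in $I_1\cup I_2$. The difference $\min_{I_1}\Delta_t-\min_{I_2}\Delta_t$ is continuous in $t$. It is non-positive at $t=x_1$ and non-negative at $t=x_2$. Fix a $t$ at which it vanishes.

The inequality $\Delta_t\ge\min\Delta_t$ is of the form (4.1), with $1/(2s^2)=\lambda+\varepsilon$ and $b=\varepsilon t/(\lambda+\varepsilon)\in(0,x_1)$. The set $S$ is contained in $I_1\cup I_2$ and meets both intervals. This gives (i)–(iii). $\diamond$

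**Proof of Theorem 4.1:** Put $a=(\tau-b)/s$ and $\sigma=\tau/a=s+b/a$. We estimate $L(\theta)=\sigma\theta$, $|\theta|\le a$, from

$$X=\theta+\zeta,\qquad\zeta=Z/\sqrt k,$$

under the loss $w^k$. This is model (1.1) with $K\theta\equiv\sqrt k\,\theta$.

*Affine estimators.* Choose $\xi_1<\tau<\xi_2$ in $S$ and put $z_i=(\xi_i-b)/s$. Then

$$0<z_1<a<z_2,\qquad\xi_i=\tau+s(z_i-a),\qquad h(\xi_i)=r+\tfrac12z_i^2.$$

Consider an estimator $d+s'X$. By symmetry we may assume $d\ge0$. At $\theta=-a$ its error is at least $\tau+s'(\zeta-a)$.

If $s'\ge s$, the error exceeds $\xi_2$ on the event $\{\zeta>z_2\}$. If $s'<s$, it exceeds $\xi_1$ on $\{z_1<\zeta<a\}$. These events have probabilities $e^{-kz_2^2/2-o(k)}$ and $e^{-kz_1^2/2-o(k)}$. Therefore

$$R_A\ge e^{kr-o(k)}. \tag{4.2}$$

*A non-linear estimator.* Define the upper semicontinuous functions

$$G_\pm(y,t)=\max_{|\theta|\le a}\Big\{h\big([\pm(t-\sigma\theta)]_+\big)-\tfrac12(y-\theta)^2\Big\},\qquad G=\max(G_+,G_-).$$

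We claim that for every $y$ there is a $t$ with $G(y,t)<r$.

By (4.1), the monotonicity of $h$, and $h(b)<r$, we have for $u\ge0$

$$h(x)\le r+\tfrac12u^2\qquad\text{if }0\le x\le b+su,$$

with equality only if $x=b+su\in S$. Moreover,

$$sy-\sigma\theta=s(y-\theta)-b\theta/a\le b+s|y-\theta|,$$

with equality only if $\theta=-a$. It follows that $G_+(y,t)<r$ for $t<sy$, and also for $t=sy$ unless $\tau+sy\in S$. By symmetry, $G_-(y,t)<r$ for $t>sy$, and also for $t=sy$ unless $\tau-sy\in S$.

By (iii), at least one of the numbers $G_\pm(y,sy)$ is smaller than $r$. If it is $G_-(y,sy)$, any $t$ slightly below $sy$ proves the claim, by upper semicontinuity. In the other case we take $t$ slightly above $sy$.

Choose $M>a$ with $h(\tau)-\frac12(M-a)^2<r-1$. By upper semicontinuity and compactness there are $\eta\in(0,\frac12)$ and a step function $T$ on $[-M,M]$ with $G(y,T(y))\le r-2\eta$. Projecting $T$ onto $[-\tau,\tau]$ preserves this inequality. Put $T=0$ outside $[-M,M]$.

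All errors of $T$ are at most $2\tau<\bar x$ in absolute value, and $w\le e^h$ on that range. Hence, for all $|\theta|\le a$,

$$E_\theta\,w^k(T(X)-\sigma\theta)\le2M\sqrt{\tfrac{k}{2\pi}}\;e^{k(r-2\eta)}+2e^{kh(\tau)}\Phi\big(-\sqrt k(M-a)\big)\le e^{k(r-2\eta)+o(k)}.$$

Together with (4.2) this proves the theorem. $\diamond$

Theorems 3.1 and 4.1 combine to the following characterization.

**Corollary 4.3** *For a loss $w$ the following statements are equivalent:*

(i) *$w$ is a log-concave function of the squared error;*

(ii) *$\mu(w^k)\le16$ for all $k>0$;*

(iii) *$\liminf_{k\to\infty}k^{-1}\log\mu(w^k)=0$.*

## 5 The Case of Power Losses

In this section $w(x)=|x|^p$ with $p\ge2$. We write

$$n=p-1,\qquad\mu^*=4\cdot3^{-3/4}=1.75476\ldots$$

The infimum in (2.1) can now be computed; two-point priors for these losses are studied in [2]. For $u_1,u_2>0$ the minimum over $d$ of $u_1(\tau+d)_+^p+u_2(\tau-d)_+^p$ equals $(2\tau)^p(u_1^{-1/n}+u_2^{-1/n})^{-n}$. Using $\cosh x\le e^{x^2/2}$ we get

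$$B(a,\tau)=\tau^pe^{-a^2/2}\,E\big[\cosh(aZ/n)^{-n}\big]\ge\tau^pe^{-a^2/2}(1+a^2/n)^{-1/2}. \tag{5.1}$$

Define

$$g(a)=a^pe^{-a^2/2}(1+a^2/n)^{-1/2},\qquad N(a)=\max\Big\{\max_{0<t\le a}g(t),\ \tfrac43\max_{0<t\le a/2}g(t)\Big\},$$

$$\rho(a,c)=E\,|(1-c)a+cZ|^p.$$

Since $\Omega(a)/a$ is non-increasing, Lemma 2.2 with $k=1,2$ and Lemma 2.1 give, for $(a,s)\in\Gamma$,

$$R_N\ge\Big(\frac{\Omega(a)}a\Big)^pN(a),\qquad R_A\le\Big(\frac{\Omega(a)}a\Big)^p\rho(a,c),\qquad c=\frac{sa}{\Omega(a)}\in[0,1]. \tag{5.2}$$

We need three estimates for $\rho$.

First, let $a^2\le p$, $c=a^2/p$ and $V=1-c+cZ/a$. Shifting the Gaussian variable by $a$ gives $EV_+^p=e^{-a^2/2}J(a)$, where

$$J(a)=E\big[(1+aZ/p)_+^p\,e^{-aZ}\big]\le1.$$

Also $E(-V)_+^p\le Ee^{-p(V+1)}=e^{-a^2/2-2(p-a^2)}$. Thus

$$\rho(a,a^2/p)\le a^pe^{-a^2/2}\big[J(a)+e^{-2(p-a^2)}\big]. \tag{5.3}$$

Second, put $g_0=g(\sqrt n)=n^{p/2}e^{-n/2}/\sqrt2$. In Stirling's formula $x!=\sqrt{2\pi x}\,(x/e)^xe^{\epsilon(x)}$, $x>0$, the remainder $\epsilon(x)$ is positive, decreasing and less than $1/(12x)$. Taking $x=n/2$ in $E|Z|^p=2^{p/2}(n/2)!/\sqrt\pi$ we obtain

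$$E|Z|^p=2g_0e^{\epsilon},\qquad0<\epsilon<\frac1{6n},\qquad e^\epsilon\le\sqrt{e/2}. \tag{5.4}$$

The last bound is the value of $e^\epsilon$ at $n=1$.

Third, $M(\beta)=E|Z+\beta|^p$ satisfies, for $\beta\ge0$,

$$e^{-\beta^2/2}\cosh(\beta\sqrt p)\le M(\beta)/M(0)\le\cosh(\beta\sqrt p). \tag{5.5}$$

Indeed, Gaussian integration by parts gives $M''+\beta M'=pM$. Hence $M''\le pM$, and the upper bound follows since $M'(0)=0$. For the lower bound write $M(\beta)=e^{-\beta^2/2}E[|Z|^p\cosh\beta Z]$. Then apply Jensen's inequality to the convex function $y\mapsto\cosh(\beta\sqrt y)$, using $E|Z|^{p+2}=(p+1)E|Z|^p$.

**Lemma 5.1** *For every $a>0$,*

$$\min_{0\le c\le1}\rho(a,c)\le\mu^*N(a).$$

*Moreover, $\rho(a,0)\le\mu^*N(a)$ for small $a$, and $\rho(a,1)\le\mu^*N(a)$ for $a\ge2\sqrt n$.*

**Proof:** The assertion about $\rho(a,0)=a^p$ is clear. Put $t=4/(5p)\le2/5$ and $a_1=2\sqrt{n(1-t)}$, so that $\sqrt n<a_1<2\sqrt n$. We distinguish four ranges of $a$.

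(a) Let $a\le\sqrt n$. By (5.3), $\rho(a,a^2/p)\le\sqrt2(1+e^{-2})\,g(a)<1.61\,N(a)$.

(b) Let $a\ge2\sqrt n$. Then $N(a)\ge\frac43g_0$. By (5.4), $\rho(a,1)\le\frac32\sqrt{e/2}\;N(a)<1.749\,N(a)$.

(c) Let $\sqrt n\le a\le a_1$. Put $u=\frac14\log3=0.27465\ldots$ and $\beta=2u/\sqrt p$, and note that $2\cosh2u=\mu^*e^u$. For any $a>0$ and $c=a/(a+\beta)$, (5.4) and (5.5) give

$$\rho(a,c)=c^pM(\beta)\le U(a):=\mu^*g_0\,e^{u+\epsilon}(1+\beta/a)^{-p}.$$

We have $a_1\sqrt p=2\sqrt{n(n+1/5)}\le2n+\frac15$. From $\log(1+x)\ge2x/(2+x)$ we get

$$p\log\Big(1+\frac\beta{a_1}\Big)\ge\frac{2u(n+1)}{2n+\frac15+u}=u+\frac{u(\frac95-u)}{2n+\frac15+u}\ge u+\frac{0.169}n>u+\epsilon.$$

Since $U$ is increasing, $U(a)\le U(a_1)\le\mu^*g_0\le\mu^*N(a)$.

(d) Let $a_1\le a\le2\sqrt n$. It suffices to show $U(a)\le\frac43\mu^*g(a/2)$. The function

$$\log\frac{U(a)}{g(a/2)}=\text{const}-p\log(a+\beta)+\frac{a^2}8+\frac12\log\Big(1+\frac{a^2}{4n}\Big)$$

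is convex on $(0,2\sqrt n]$, so only the two endpoints need to be checked.

At $a_1$ we use $\log(1-t)\ge-t-\frac{t^2}{2(1-t)}$ and obtain

$$\log\frac{g(a_1/2)}{g_0}=\frac p2\log(1-t)+\frac{nt}2-\frac12\log\Big(1-\frac t2\Big)\ge-\frac t4-\frac{pt^2}{4(1-t)}\ge-\frac7{30}>\log\frac34.$$

Hence $U(a_1)\le\mu^*g_0\le\frac43\mu^*g(a_1/2)$.

At $a=2\sqrt n$ we have $(1+\beta/a)^p\ge(1+u/p)^p\ge1+u$. Therefore

$$\log\frac{U(2\sqrt n)}{\mu^*g_0}\le\epsilon+u-\log(1+u)\le\frac16+\frac{u^2}2<0.21<\log\frac43.\qquad\diamond$$

**Theorem 5.2** *For every $p\ge2$ and every problem (1.1),*

$$R_A\le4\cdot3^{-3/4}\,R_N.$$

*Moreover, $\mu(|x|^p)\to4\cdot3^{-3/4}$ as $p\to\infty$, so that (1.3) holds.*

**Proof:** *Upper bound.* In degenerate problems $R_A=0$ or $R_N=\infty$. For the others we follow the method of hardest one-dimensional subproblems [4].

Let $c^*(a)$ be the minimizer of the strictly convex function $\rho(a,\cdot)$ on $[0,1]$. It is continuous in $a$. If $c=sa/\Omega(a)$ equals $c^*(a)$ at some point of $\Gamma$, the bound follows from (5.2) and Lemma 5.1.

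Otherwise, by connectedness, either $c<c^*(a)$ on all of $\Gamma$ or $c>c^*(a)$ on all of $\Gamma$. In the first case $\rho(a,c)\le\rho(a,0)$, and we take $a$ small. In the second case $\rho(a,c)\le\rho(a,1)$, and we take $a=2\sqrt n$. Again (5.2) and Lemma 5.1 apply.

*Lower bound.* Fix $\alpha\in(1,2)$ and estimate $\theta$ from $X=\theta+Z$, where $|\theta|\le a=\alpha\sqrt p$. The maximal risk of $d+cX$ is convex and even in $d$. Hence $R_A=\min_{c\in\mathbb R}\rho(a,c)$.

For $c=(1+\frac x{\alpha p})^{-1}$ with $x\ge0$, (5.5) shows that

$$\frac{\rho(a,c)}{E|Z|^p}=c^p\,\frac{M(x/\sqrt p)}{M(0)}\longrightarrow e^{-x/\alpha}\cosh x\qquad(p\to\infty),$$

locally uniformly in $x$. The limit has a strict minimum at the positive solution of $\tanh x=1/\alpha$. Since $\rho(a,\cdot)$ is convex, its local minima are global. It follows that

$$R_A/E|Z|^p\longrightarrow\psi(\alpha):=\min_{x\ge0}e^{-x/\alpha}\cosh x. \tag{5.6}$$

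Next put $\gamma=\alpha/2<1$, and choose $\delta\in(0,\gamma)$ with $\gamma e^{-\gamma^2/2}+\delta<e^{-1/2}$. Consider the estimator

$$T=X-\delta\sqrt p\;\mathrm{sign}(X)\,\mathbf 1\{|X|>\gamma\sqrt p\}.$$

By symmetry let $0\le\theta\le a$. Write $z=Z/\sqrt p$ and $\xi=(T-\theta)/\sqrt p$. There are three cases:

- If $X>\gamma\sqrt p$, then $z>-\gamma$ and $\xi=z-\delta$.
- If $|X|\le\gamma\sqrt p$, then $\xi=z\le\gamma$.
- If $X<-\gamma\sqrt p$, then $z<\xi<0$.

In all cases $|\xi|^p\le(-z)_+^p+q(z)^p$, where

$$q(z)=(|z|+\delta)\mathbf 1\{|z|\le\gamma\}+(z-\delta)\mathbf 1\{z>\gamma\}.$$

The function $q(z)e^{-z^2/2}$ is integrable, and it is bounded by

$$q_0=\max\{\gamma e^{-\gamma^2/2}+\delta,\ e^{-(1+\delta^2)/2}\}<e^{-1/2}.$$

Since $E|Z|^p\sim\sqrt2\,(p/e)^{p/2}$, we conclude that

$$R_N\le\tfrac12E|Z|^p+O\big(p^{(p+1)/2}q_0^p\big)=\big(\tfrac12+o(1)\big)E|Z|^p.$$

With (5.6) this gives $\liminf_p\mu(|x|^p)\ge2\psi(\alpha)$. Finally let $\alpha\uparrow2$. The minimum defining $\psi(2)$ is attained at $x=\frac12\log3$, and $2\psi(2)=\mu^*$. $\diamond$

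The problems used in the lower bound change with $p$. The next theorem shows that this is necessary.

**Theorem 5.3** *For every fixed non-degenerate problem, $R_A/R_N\to1$ as $p\to\infty$.*

*More precisely, suppose that $\Omega$ is not constant on $(0,\infty)$, and let $a_p>0$ maximize $\Omega(a)^pe^{-a^2/2}$. Then both $R_A$ and $R_N$ equal*

$$\frac{\Omega(a_p)^p\,e^{-a_p^2/2}}{\sqrt{1+a_p^2/p}}\;\big(1+o(1)\big)\qquad\text{as }p-a_p^2\to\infty, \tag{5.7}$$

*uniformly over all such problems. For a fixed problem, $p-a_p^2\to\infty$ as $p\to\infty$, unless $\Omega(a)$ is proportional to $a$.*

**Proof:** If $\Omega$ is constant on $(0,\infty)$, then Lemmas 2.1 and 2.2 and (5.1) with $a\to0$ give $R_A=R_N=\Omega^p$. If $\Omega(a)=sa$, then $R_A\le s^pE|Z|^p$, while Lemma 2.2 with $a=\sqrt n$ and $k\to\infty$ gives $R_N\ge2s^pg_0$. By (5.4) the ratio tends to 1.

Now let $\Omega$ be non-constant. The strictly concave function $p\log\Omega(a)-a^2/2$ increases near 0 and tends to $-\infty$. It has a unique maximizer $a=a_p$, and $s=a\Omega(a)/p$ belongs to $\partial\Omega(a)$. At this point of $\Gamma$ we have $c=a^2/p\le1$. By (5.2) and (5.3),

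$$\Big(1+\frac{cp}n\Big)^{-1/2}\le\frac{R_N}{\Omega(a)^pe^{-a^2/2}}\le\frac{R_A}{\Omega(a)^pe^{-a^2/2}}\le J(\sqrt{cp})+e^{-2(p-a^2)}.$$

The integrand of $J(\sqrt{cp})$ lies in $[0,1]$. For each value of $Z$ it converges to $e^{-cZ^2/2}$, uniformly in $c\in[0,1]$. Hence $J(\sqrt{cp})\to(1+c)^{-1/2}$ uniformly in $c$, and (5.7) follows.

It remains to prove the last assertion. If $\Omega(a)$ is not proportional to $a$, some point $(a_0,s_0)\in\Gamma$ has intercept $b_0>0$. If $a_p^2\le p/2$, then $p-a_p^2\ge p/2$. Otherwise $a_p>a_0$ for large $p$, so that $b\ge b_0$ and $0<s\le s_0$. In that case

$$p-a_p^2=a_p\,\frac bs\ge\frac{b_0}{s_0}\sqrt{p/2}.\qquad\diamond$$

## 6 Examples

**Example 1.** Every loss that is log-concave on $(0,\infty)$ belongs to $\mathcal W$, because $\log w$ is non-decreasing and $\sqrt y$ is concave. This covers:

- the powers $|x|^p$, $p>0$, and their truncations $\min(|x|^p,1)$;
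- the zero-one losses $\mathbf 1\{|x|>t\}$ and the losses $(|x|-t)_+^p$, $t>0$;
- Huber's loss and $\cosh(\lambda x)-1$.

The class also contains $\exp(\lambda|x|^q)-1$ for $\lambda>0$ and $0<q\le2$, and it is closed under products and minima. Theorem 3.1 applies to all these losses with the same constant, for all values of the parameters.

**Example 2.** Convexity of the loss does not give a uniform bound. Consider the two families of convex polynomials

$$(x^2+x^4)^k\qquad\text{and}\qquad x^{2k}+x^{4k},\qquad k=1,2,\dots$$

The function $y+y^2$ is log-concave, so $\mu\le16$ throughout the first family. The loss $w=\max(x^2,x^4)$ is not in $\mathcal W$, since $\log w(\sqrt y)$ has a convex corner at $y=1$. As $w^k\le x^{2k}+x^{4k}\le2w^k$, Theorem 4.1 gives

$$\mu(x^{2k}+x^{4k})\ge\tfrac12e^{\eta k}\qquad\text{for large }k.$$

Yet by Theorem 5.2 each of the two summands has $\mu<1.76$.

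**Example 3.** For quartic loss, Theorem 5.2 shows that the constant of [7] satisfies $\kappa>0.569$. In a concrete problem the inequalities (5.2) can give much more.

Example 4 of [7] concerns the estimation of $x$ when $\theta(t)=x+t\varrho(t)$ with $|\varrho|\le C$, $|x|\le C$ and $C^2\ge18$, and $K$ is the identity. For given $x\in[0,C]$ the smallest value of $\|\theta\|^2$ is $x^3/(3C)$. Hence

$$\Omega(a)=\min\{(3Ca^2)^{1/3},\ C\},$$

and $c=\frac23$ for $a^2<C^2/3$. For $p=4$ we use the upper bound in (5.2) at $a^2=\sqrt{33}-3$ and the lower bound at $a^2=9/4$. This gives

$$0.7235\,(3C)^{4/3}\le R_N\le R_A\le0.7646\,(3C)^{4/3}.$$

So the linear minimax estimator for this problem is within 6% of the minimax risk of all estimators.

For general $p$ and $C^2\ge2p$ we have $a_p^2=2p/3$. Theorem 5.3 then gives the non-linear minimax risk together with its constant:

$$R_N=\sqrt{\frac35}\,\Big(\frac{2Cp}e\Big)^{p/3}\big(1+o(1)\big)\qquad(p\to\infty),$$

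uniformly in $C\ge\sqrt{2p}$.

## 7 Summary

We have compared affine and non-linear estimators of a linear functional over an arbitrary convex set in Gaussian white noise. For losses that are log-concave in the squared error, the affine minimax risk, the minimax risk and the two-point bound agree within a factor 16 (Theorem 3.1). For any other loss, the worst ratio for its powers grows at least exponentially (Theorem 4.1). For the losses $|x|^p$, $p\ge2$, the best uniform constant is $4\cdot3^{-3/4}$ (Theorem 5.2), and in each fixed problem affine estimators are asymptotically exactly minimax as $p\to\infty$ (Theorem 5.3).

The converse concerns the family of all powers of a loss; a single loss outside $\mathcal W$ may still have a finite constant. We have also not determined the best constant for the whole class $\mathcal W$. By Theorems 3.1 and 5.2 it lies between $4\cdot3^{-3/4}$ and 16.
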